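\documentclass[11pt]{article}
\usepackage{times}
\usepackage[height=7.6in,width=5.5in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{{\bf R}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\E}{{\bf E}}

\begin{document}
\begin{center} \Large \textbf{How Many Numbers Does the Casino Need?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{The game}
You are at the high stakes table of the Multiplication Game. The casino picks a positive integer in secret, you pick another, and the two are multiplied. If the product starts with 1, 2, or 3 you lose \$100, and otherwise you collect \$140. You know that the casino could win with probability $\log 4\approx 0.602$ by drawing a real number from the Benford distribution. (Our logarithms have base 10.) But its machine holds only finitely many numbers. Tonight it holds the ninety two-digit numbers and draws $x$ with probability $\log(1+1/x)$. So you play 99 every time. You lose only when $11\le x\le 40$, which has probability $\log(41/11)\approx 0.571$, and you clear almost \$3 a round.

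The next night the machine holds just five numbers, all equally likely:
\[ 10,\quad 16,\quad 25,\quad 40,\quad 63. \]
You expect an easy evening, but nothing you try works. In the sequence $10,16,25,40,63,100,160,250,\ldots$ each term is at most four times the one three places before it. So whatever you play, at least three of the five products start with 1, 2, or 3, and on average you lose at least \$4 a round.

Five numbers chosen to fit the rules have done better than ninety chosen to fit the Benford distribution. How well can one do with $k$ numbers? And how does the answer depend on the rules?

\section*{Applying game theory}
The game was invented by Ravikumar \cite{Ra}. Morrison \cite{Mo} let the players choose real numbers, and let the casino win when the product, with its decimal point moved, falls in a set $W\subset[1,10)$. He showed that when $W$ is a union of intervals the Benford distribution is optimal for both players. For the original game on the integers he reports Ross's result that no strategy is exactly optimal. (Capraro and Morrison \cite{CM} recover optimal strategies by allowing finitely additive measures.)

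We work with logarithms, which live on the circle $\R/\Z$. Throughout, the logarithms of the numbers in $W$ form a set
\[ Z=[a_1,b_1)\cup\cdots\cup[a_m,b_m) \]
of $m\ge1$ disjoint arcs with $2m$ distinct endpoints. The arcs have lengths $\ell_i$, and the value of the game is $v=\ell_1+\cdots+\ell_m$. If either player uses the mixed strategy $\mu$ and the other plays $y$, the casino wins with probability
\[ g(y)=\mu(Z-y). \]
The average of $g$ is $v$. Define the \emph{error} of $\mu$ to be $\sup|g-v|$ and its \emph{loss} to be $v-\inf g$. A strategy with error $\epsilon$ is within $\epsilon$ of optimal for both players, while one with loss $\epsilon$ is within $\epsilon$ of optimal for the casino. Let $E(k)$ and $L(k)$ be the infima of the error and the loss over all strategies using at most $k$ numbers, with any probabilities. Clearly $L(k)\le E(k)$. Since $g$ is right continuous, neither quantity changes if the opponent must play an integer.

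Morrison rounds the Benford distribution to $n$ digits and compares cumulative distribution functions. This uses $k=9\cdot10^{n-1}$ numbers and gives error $O(1/k)$. Such a comparison can go no further. Berger and Xu \cite{BX} found the best $k$-point approximations of the Benford distribution in the Kolmogorov, L\'evy, and Kantorovich metrics, and all of these distances have order $1/k$.

We will show that for almost every choice of the $2m$ endpoints
\[ E(k)=k^{-1-1/m+o(1)} . \]
Then we turn to rules that depend on finitely many leading digits. Each of them allows an exponent better than 1, but no such exponent works for them all. Finally we show that the loss obeys the same law as the error for almost every $W$ when $m\le2$, and a different law when $m$ is very large.

We write $\|x\|$ for the distance from $x$ to the nearest integer, $|n|$ for the maximum norm of an integer vector, and $e(x)=e^{2\pi ix}$. Positive constants $c$ and $C$ may depend on $W$ but not on $k$. To prove something for almost every $W$, it is enough to prove it with probability one when the $a_i$ and $b_i$ are independent and uniform on the circle.

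\section*{The analysis}
With one interval the loss can be found exactly: \emph{the best winning probability that the casino can guarantee with $k$ real numbers is the largest fraction $p/q\le v$ with $q\le k$}. To attain it, use $q$ equally spaced points of the circle. Conversely, suppose $\mu$ guarantees $\gamma>0$. Then every arc $(x,x+v]$ has mass at least $\gamma$. Send each atom $x$ to the last atom in this arc. The map has a cycle, say of $q\le k$ steps winding $p$ times around the circle. Adding up masses and lengths gives $q\gamma\le p\le qv$. In the original game $v=\log4$ lies between the Farey neighbors $3/5$ and $56/93$, whose mediant $59/98$ is less than $v$. So the casino needs 98 numbers to improve on its five.

This kind of argument is familiar from covering problems for circular arcs, and the map is essentially the one studied by Adamaszek, Adams, and Motta \cite{AAM}. With several intervals there is no such map, and so we look at the jumps of $g$. Let
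\[ P=\sum_{i=1}^m(\delta_{-a_i}-\delta_{-b_i}), \]
and let $\psi(x)=\frac12-\{x\}$, where $\{x\}$ is the fractional part. The indicator function of $[a_i,b_i)$ is $\ell_i+\psi(x-a_i)-\psi(x-b_i)$. Hence
\begin{equation}\label{saw}
 g(y)-v=\int\psi(x+y)\,d(\mu*P)(x).
\end{equation}
In particular, the masses of the atoms of the convolution $\mu*P$ are the jumps of $g$. For a finitely supported measure, $\|\cdot\|_1$ and $\|\cdot\|_2$ will denote the norms of its vector of masses.

A good strategy should make the jumps nearly cancel, and it should also be evenly spread around the circle. A covering argument of Ruzsa \cite{Ru} lets us arrange these two things separately.

\begin{lemma}\label{build}
Let $\theta=(\theta_1,\ldots,\theta_d)$ be points of the circle, $N_1,\ldots,N_d$ positive integers, and $0<r\le1$. Suppose $\|n\cdot\theta\|\ge r$ for all nonzero $n\in\Z^d$ with $|n_i|<N_i$. Let $\kappa$ be a probability measure on
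\[ B=\{n\cdot\theta : n\in\Z^d,\ 0\le n_i<N_i\}. \]
Then there is a strategy using at most $3^d/r$ numbers whose error is at most $2r\|\kappa*P\|_1$. If the $\theta_i$ are logarithms of rationals, the numbers can be integers.
\end{lemma}

\begin{proof}
Let $\Omega$ be the dense subgroup of the circle formed by the logarithms of positive rationals. Consider the sets $Y\subset\Omega$ for which the points $y+b$, for distinct pairs $(y,b)\in Y\times B$, are at least $r$ apart. One such set is $\{0\}$, and all of them satisfy $|Y||B|\le1/r$. Take a maximal one. Then every point of $\Omega$ is within $r$ of $S=Y+B-B$, so the gaps of $S$ have length at most $2r$.

Let $\bar x$ be the last point of $S$ at or before $x$, and let $\nu$ be the distribution of $\bar x$ when $x$ is uniform. The difference $\psi(\bar x+y)-\psi(x+y)$ equals $x-\bar x$, except on a set of $x$ of measure at most $2r$, where it equals $x-\bar x-1$. Since $0\le x-\bar x\le2r$ and $\psi$ has mean zero,
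\[ \Big|\int\psi(x+y)\,d\nu(x)\Big|\le2r\quad\text{for all }y. \]
By (\ref{saw}), the strategy $\mu=\nu*\kappa$ has error at most $2r\|\kappa*P\|_1$. It is supported on $Y+B+B-B$, which has at most $3^d|Y||B|$ points. If the $\theta_i$ are in $\Omega$, its numbers are rational. Multiplying them by a common denominator only translates $g$.
\end{proof}

Next we need a limit on how well the jumps can cancel. Call points $\theta_1,\ldots,\theta_d$ of the circle \emph{independent} if $n\cdot\theta\ne0$ in $\R/\Z$ for every nonzero $n\in\Z^d$. They then generate a copy of the lattice $\Z^d$. The idea is to use $P$ to make a Schr\"odinger equation on this lattice. If $\mu*P$ is small, the wave that starts at $\mu$ hardly changes for a long time. But a wave that starts on only $k$ sites must soon spread out.

The spreading is measured by Littman's stationary phase estimate \cite{Li}. It says that if $\chi$ is smooth with compact support in $\R^d$, and $\Phi$ is a smooth real function whose Hessian has rank at least $s$ on that support, then
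\begin{equation}\label{litt}
 \Big|\int\chi(\xi)\,e^{i(\tau\Phi(\xi)+n\cdot\xi)}\,d\xi\Big|\le C\tau^{-s/2}
 \quad\text{for all }\tau>0,\ n\in\R^d,
\end{equation}
where $C$ depends only on $\chi$ and $\Phi$.

\begin{lemma}\label{spread}
Suppose $P=\sum_{n\in\Z^d}p_n\delta_{n\cdot\theta}$ with $\theta_1,\ldots,\theta_d$ independent, and put $p(\xi)=\sum p_ne^{in\cdot\xi}$. Let $s\ge1$. Suppose that for each $\xi\in\R^d$ there is a real $\varphi$ such that the Hessian of $\operatorname{Re}(e^{i\varphi}p)$ at $\xi$ has rank at least $s$. Then $E(k)\ge ck^{-1-2/s}$ for all $k$, where $c$ depends only on $p$ and $s$.
\end{lemma}

\begin{proof}
The rank condition is open. So the torus $\R^d/2\pi\Z^d$ has a finite smooth partition of unity $\{\chi_j\}$, with small supports, and there are angles $\varphi_j$ such that the Hessian of $\Phi_j=\operatorname{Re}(e^{i\varphi_j}p)$ has rank at least $s$ on the support of $\chi_j$.

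Let $f$ be a function on $\Z^d$ with at most $k$ nonzero values and $\|f\|_2=1$. Put $\hat f(\xi)=\sum f_ne^{in\cdot\xi}$, and give the torus total measure one. Expanding $|\hat f|^2$ and applying (\ref{litt}) to each term, we get
\[ \Big|\sum_j\int\chi_je^{i\tau\Phi_j}|\hat f|^2\Big|\le C\tau^{-s/2}\|f\|_1^2\le Ck\tau^{-s/2}. \]
Also $|1-e^{i\tau\Phi_j}|\le\tau|p|$. By Cauchy--Schwarz,
\[ 1=\sum_j\int\chi_j|\hat f|^2\le Ck\tau^{-s/2}+\tau\|p\hat f\|_{L^2}. \]
The choice $\tau=(2Ck)^{2/s}$ gives $\|p\hat f\|_{L^2}\ge ck^{-2/s}$.

Now let $\mu$ have at most $k$ atoms and error $\epsilon$. Split $\mu$ among the cosets of the group generated by the $\theta_i$. Convolution with $P$ preserves each coset. Applying the last inequality to each piece and adding squares, we find by Parseval's identity that
\[ \|\mu*P\|_2\ge ck^{-2/s}\|\mu\|_2\ge ck^{-2/s-1/2}. \]
On the other hand, $g$ has at most $2mk$ jumps, each of size at most $2\epsilon$. Thus $\|\mu*P\|_2\le2\epsilon\sqrt{2mk}$, and the lemma follows.
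\end{proof}

\section*{Solving the typical game}
Call $W$ \emph{generic} if 1 and the $2m-1$ differences between one endpoint of $Z$ and the others are linearly independent over the rationals. Almost every $W$ is generic, and so is $[1,4)$. Rotating $Z$ does not change $E(k)$, and for generic $W$ all but countably many rotations make the $2m$ endpoints independent. Take their negatives as the $\theta_j$. Then
\[ p(\xi)=e^{i\xi_1}+\cdots+e^{i\xi_m}-e^{i\xi_{m+1}}-\cdots-e^{i\xi_{2m}}. \]
The Hessian of $\operatorname{Re}(e^{i\varphi}p)$ is diagonal, with entries $\pm\cos(\xi_j+\varphi)$. At any given $\xi$ we can choose $\varphi$ so that none of them vanishes. Lemma \ref{spread} applies with $s=2m$ and gives $E(k)\ge ck^{-1-1/m}$.

For a strategy to match this bound, let $U(\alpha,T)=\frac1T\sum_{j=0}^{T-1}\delta_{j\alpha}$. The sum defining $U(\alpha,T)*(\delta_\alpha-\delta_0)$ telescopes, so
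\begin{equation}\label{tele}
 \|U(\alpha,T)*(\delta_\alpha-\delta_0)\|_1\le2/T.
\end{equation}
Since $P=\sum_i\delta_{-b_i}*(\delta_{\ell_i}-\delta_0)$, the measure $\kappa=U(\ell_1,T)*\cdots*U(\ell_m,T)$ satisfies $\|\kappa*P\|_1\le2m/T$. For $k\ge3^m$, Lemma \ref{build} with $r=3^m/k$ now shows that
\[ E(k)\le\frac{4m3^m}{kT}\quad\text{whenever}\quad\|n\cdot\ell\|\ge\frac{3^m}{k}\ \text{ for }0<|n|<T. \]

How large can $T$ be? The lengths are called \emph{badly approximable} if $\|n\cdot\ell\|\ge c|n|^{-m}$ for all nonzero $n\in\Z^m$. In that case we can take $T$ of order $k^{1/m}$. For almost every $\ell$, the Borel--Cantelli lemma gives
\[ \|n\cdot\ell\|\ge c|n|^{-m}(\log(2|n|))^{-2}, \]
because the right side is summable over $n\neq0$. In that case we can take $T$ of order $(k/\log^2k)^{1/m}$. We have proved the main result.

\begin{theorem}\label{main}
Let $Z$ consist of $m$ arcs, and let the players choose real numbers.
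\begin{itemize}
\item[(a)] If $W$ is generic, then $E(k)\ge c_mk^{-1-1/m}$ for every $k$, where $c_m>0$ depends only on $m$.
\item[(b)] If the lengths are badly approximable, then $E(k)\le Ck^{-1-1/m}$ for every $k$.
\item[(c)] For almost every $W$, $E(k)\le Ck^{-1-1/m}(\log k)^{2/m}$ for every $k\ge2$.
\end{itemize}
\end{theorem}

For each $m$ there are games to which both (a) and (b) apply. Take $\ell_i=2^{i/(m+1)}/(2m)$ and put the arcs in general position. For $n\ne0$, the number $2m\|n\cdot\ell\|$ is a nonzero algebraic integer in a field of degree $m+1$. Its other $m$ conjugates are $O(|n|)$ and its norm has absolute value at least 1, so the lengths are badly approximable.

\section*{The digit games}
Now suppose the winner is decided by finitely many leading digits, so that the endpoints of $W$ are rational. These games need not be generic. The group $\Omega$ is free abelian, with the logarithms of the primes other than 5 as a basis. So the endpoints of $Z$ generate a free abelian group of some rank $d$. Choose a basis $\theta_1,\ldots,\theta_d$ of it and write $P=\sum p_n\delta_{n\cdot\theta}$.

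We begin with an upper bound. After a change of basis, the integer vector $\sum p_nn$ is a multiple of $(1,0,\ldots,0)$. Then the Laurent polynomial $\sum p_nz^n$ vanishes at $(1,\ldots,1)$, and so do its partial derivatives with respect to $z_2,\ldots,z_d$. It therefore lies in the ideal generated by $z_1-1$ and the products $(z_i-1)(z_j-1)$ with $i,j\ge2$. Let $\kappa$ be the convolution of $U(\theta_1,T^2)$ with two copies of $U(\theta_i,T)$ for each $i\ge2$. By (\ref{tele}), $\|\kappa*P\|_1\le C/T^2$. For $k\ge3^d$, Lemma \ref{build} gives a strategy on at most $k$ integers with error at most $C/(kT^2)$, provided that
\begin{equation}\label{box}
 \|n\cdot\theta\|\ge3^d/k\quad\text{for all $n\ne0$ with $|n_1|<T^2$ and $|n_2|,\ldots,|n_d|<2T$}.
\end{equation}
The theory of linear forms in logarithms \cite[Theorem 3.1]{Ba} shows that independent logarithms of rationals satisfy $\|n\cdot\theta\|\ge c|n|^{-K}$ for all $n\neq0$, with $c$ and $K$ depending on $\theta$. So (\ref{box}) holds with $T^2$ of order $k^{1/K}$, and the error is $O(k^{-1-1/K})$.

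Could one exponent work for every rule? Let the casino win when the first $D$ digits of the product form a prime, where $D\ge2$. Up to a power of 10, the endpoints of $W$ are the $D$-digit primes and their successors. Let $s$ be the number of primes between $10^D/2$ and $10^D$. Each of these primes is one of the endpoints and divides none of the others. Take as the $\theta_i$ the negated logarithms of the primes below $10^D$ other than 5. Then each of the $s$ large primes has a variable $\xi_j$ that appears in $p(\xi)$ only in a term $e^{i\xi_j}$. The Hessian has an $s\times s$ diagonal block with entries $-\cos(\xi_j+\varphi)$, and Lemma \ref{spread} gives $E(k)\ge ck^{-1-2/s}$.

The case $D=1$ is Morrison's second example, $W=[2,4)\cup[5,6)\cup[7,8)$, and it takes a little more work. Rotate $Z$ by a number $\omega$ outside the rational span of $1,\log2,\log3,\log7$. The points
\[ \theta_1=-\log2,\quad\theta_2=-\omega,\quad\theta_3=-\omega-\log6,\quad\theta_4=-\omega-\log7 \]
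are independent. Since $\log5=-\log2$ on the circle,
\[ p(\xi)=e^{i\xi_2}A(\xi_1)-e^{i\xi_3}+e^{i\xi_4},\qquad A(x)=e^{-ix}+e^{ix}-e^{2ix}-e^{3ix}. \]
Fix $\xi$ and put $w=e^{i(\xi_2+\varphi)}$. The Hessian of $\operatorname{Re}(e^{i\varphi}p)$ has determinant $-\cos(\xi_3+\varphi)\cos(\xi_4+\varphi)\Delta(\varphi)$, where
\[ \Delta(\varphi)=-\operatorname{Re}(wA)\operatorname{Re}(wA'')-(\operatorname{Im}(wA'))^2. \]
All three factors are trigonometric polynomials in $\varphi$. To get rank 4 for some $\varphi$, we need only show that $\Delta$ is not identically zero. Suppose it is, and let
\[ R(x)=|A(x)|^2=4-2\cos3x-2\cos4x. \]
The mean of $\Delta$ is $-R''(\xi_1)/4$, so $R''(\xi_1)=0$. Next choose $\varphi$ with $\operatorname{Re}(wA)=0$. Then $\operatorname{Im}(wA')=0$, so $R'(\xi_1)=2\operatorname{Re}(\overline{wA}\,wA')=0$. These two equations say that
\[ \cos4\xi_1=-\tfrac9{16}\cos3\xi_1,\qquad\sin4\xi_1=-\tfrac34\sin3\xi_1. \]
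Squaring and adding gives $1\le9/16$, a contradiction. So Lemma \ref{spread} applies with $s=4$. Here is what we have found.

\begin{theorem}\label{digits}
\begin{itemize}
\item[(a)] If $W$ has rational endpoints, there is an $\eta>0$, depending on $W$, such that for every $k$ some strategy on at most $k$ integers has error at most $Ck^{-1-\eta}$.
\item[(b)] If the casino wins when the first $D\ge2$ digits form a prime, then $E(k)\ge ck^{-1-2/s}$, where $s$ is the number of primes between $10^D/2$ and $10^D$. Since $s\to\infty$ with $D$, no single $\eta$ works in (a) for all digit games.
\item[(c)] If the casino wins when the first digit is prime, then $E(k)\ge ck^{-3/2}$.
\end{itemize}
\end{theorem}

We can show that the exponent in (c) is sharp only conditionally. A conjectural estimate of Lang--Waldschmidt type (compare \cite{La}) says that independent logarithms of rationals satisfy
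\[ \|n\cdot\theta\|\ge c(\theta,\epsilon)\prod_i\max(1,|n_i|)^{-1-\epsilon} \]
for all $n\ne0$ and $\epsilon>0$. This would give (\ref{box}) with $T=k^{1/(d+1)-o(1)}$. Every first-digit game has $d\le3$, and so would have $E(k)\le k^{-3/2+o(1)}$.

\section*{The casino's game}
The casino does not mind if some of your choices let it win more often than $v$. Can it escape the bound of Theorem \ref{main} by looking only at its loss?

For almost every single interval it cannot, because the loss is $v-p/q$ with $q\le k$, and almost every $v$ satisfies $|v-p/q|\ge q^{-2-o(1)}$. So let $m\ge2$, and let $\mu$ have at most $k$ atoms and loss $\epsilon$. Write $\hat\mu(n)=\int e(nx)\,d\mu(x)$, and similarly for $P$. For $n\ne0$ the $n$th Fourier coefficient of $g$ is $\hat\mu(n)\hat P(n)/(2\pi in)$. The function $g-v+\epsilon$ is nonnegative with integral $\epsilon$, so
\[ |\hat\mu(n)\hat P(n)|\le2\pi|n|\epsilon. \]
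Positivity of the Fej\'er kernel gives
\[ \sum_{|n|<2k}\Big(1-\frac{|n|}{2k}\Big)|\hat\mu(n)|^2\ge2k\|\mu\|_2^2\ge2. \]
The term $n=0$ equals 1. Almost surely no $\hat P(n)$ with $n\neq0$ vanishes, and then
\begin{equation}\label{fejer}
 1\le Ck^2\epsilon^2\sum_{n=1}^{2k}|\hat P(n)|^{-2}.
\end{equation}

For random endpoints and $n\ne0$, $\hat P(n)$ is a sum of $2m\ge4$ independent uniform unit vectors in the plane. Its characteristic function is the Bessel function power $J_0(|\xi|)^{2m}=O((1+|\xi|)^{-2})$, which is in $L^q(\R^2)$ for all $q>1$. By the Hausdorff--Young inequality its density is in every $L^q$ with $2\le q<\infty$. H\"older's inequality then gives $\E|\hat P(n)|^{-\alpha}<\infty$ for $0<\alpha<2$, and this expectation does not depend on $n$. Hence $\sum_{n\ge1}|\hat P(n)|^{-\alpha}/(n\log^2(2n))$ converges almost surely, and
\[ \sum_{n=1}^{2k}|\hat P(n)|^{-2}\le\Big(\sum_{n=1}^{2k}|\hat P(n)|^{-\alpha}\Big)^{2/\alpha}\le C\big(k\log^2(4k)\big)^{2/\alpha}. \]
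Letting $\alpha\to2$ along a sequence, we conclude from (\ref{fejer}) that
\begin{equation}\label{lossbound}
 L(k)\ge k^{-3/2-o(1)}\quad\text{for almost every $W$ with $m\ge2$.}
\end{equation}

For $m=2$ this matches Theorem \ref{main}, and one might guess that loss and error have the same exponent for every $m$. They do not. With many intervals the casino can round the endpoints inward to a fine grid, and then throw away most of the grid at almost no cost. The points it keeps form a \emph{Bohr set}, the set where several multiples $q_1x,\ldots,q_tx$ are all near zero.

Fix an integer $t\ge1$ and suppose $m\ge2^{10t}$. From now on implied constants depend on $m$ and $t$. For a large integer $N$ put
\[ M=N^3,\qquad\rho=M^{-2},\qquad h=M^{-8t},\qquad H=h^{-2t-1}. \]
Choose a prime $Q$ between $M^{5m}$ and $2M^{5m}$, and let $G$ be the group of multiples of $1/Q$ on the circle.

Call a tuple $q=(q_1,\ldots,q_u)$ of residues modulo $Q$ \emph{free} if $n\cdot q\not\equiv0$ for $0<|n|\le H$. If $q$ is free and $x$ is uniform in $G$, the distribution of $qx=(q_1x,\ldots,q_ux)$ has vanishing Fourier coefficients for $0<|n|\le H$. The Erd\H os--Tur\'an--Koksma inequality \cite[Theorem 1.21]{DT} then says that
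\begin{equation}\label{etk}
 \Pr(qx\in I)=\operatorname{vol}(I)+O(1/H)\quad\text{for every box }I.
\end{equation}
When $u\le2t$, each cube of side $h$ therefore has probability $h^u(1+O(h))$.

Let $\mathcal Q$ be the set of free $t$-tuples that also satisfy
\begin{equation}\label{far}
 \|n\cdot q/Q\|\ge M^{-2t}\quad\text{for }0<|n|\le M.
\end{equation}
For $0<|n|\le H$ and random $q$, the residue $n\cdot q$ is uniform, since $H<Q$. So the proportion of tuples outside $\mathcal Q$ is $O(H^t/Q+M^{-t})$, and $|\mathcal Q|\ge Q^t/2$ for large $N$.

\begin{lemma}\label{match}
Let $c_1,\ldots,c_{2m}$ be chosen independently and uniformly from $G$. With probability $1-O(h)$ there is a $q\in\mathcal Q$ such that
\begin{equation}\label{small}
 \sum_{j=1}^m\big(e((n\cdot q)c_j)-e((n\cdot q)c_{m+j})\big)=O(M^{-4t})\quad\text{for all }|n|\le M.
\end{equation}
\end{lemma}

\begin{proof}
A \emph{configuration} is an $m$-tuple of points $z_1,\ldots,z_m$ in $[0,\rho)^t$. Its \emph{moments} are the sums $\sum_jz_j^\gamma$, where $z^\gamma$ runs over the monomials in $t$ variables of degree less than $4t$. There are $J=\binom{5t-1}{t}\le32^t$ of these. To get the \emph{type} of a configuration, round all coordinates down to multiples of $h$, compute the moments, and round them down to multiples of $h$.

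There are at most $(m/h+1)^J$ types. Let $\mathcal M$ be the set of pairs of configurations with the same type. It is a union of grid cubes of side $h$, and by Cauchy--Schwarz its volume $V$ satisfies
\[ V\ge\rho^{2mt}(m/h+1)^{-J}. \]
The two halves of a pair in $\mathcal M$ have moments that differ by $O(h)$. For $|n|\le M$ and $z\in[0,\rho)^t$, Taylor's theorem writes $e(n\cdot z)$ as a polynomial in $z$ of degree less than $4t$, with coefficients $O(M^{4t})$, plus a remainder $O((M\rho)^{4t})$. So the sums of $e(n\cdot z)$ over the two halves differ by $O(M^{-4t})$. It is therefore enough to show that
\[ X=\#\{q\in\mathcal Q:(qc_1,\ldots,qc_{2m})\in\mathcal M\} \]
is positive with probability $1-O(h)$.

By (\ref{etk}) and the independence of the $c_j$, we have $\E X=|\mathcal Q|V(1+O(h))$. In the same way, each pair $(q,q')$ that forms a free $2t$-tuple contributes $V^2(1+O(h))$ to $\E X^2$.

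In any other pair a maximal free subtuple has $2t-u$ entries, with $u\ge1$. Each remaining entry satisfies a relation with this subtuple in which all coefficients have size at most $H$ and its own coefficient is nonzero. Since $Q$ is prime, the relation determines the entry. So there are $O(Q^{2t-u}H^{2tu})$ such pairs. Each contributes $O(\rho^{2m(2t-u)})$ by (\ref{etk}), because the free subtuple must send every $c_j$ into $[0,\rho)^{2t-u}$. Altogether,
\[ \frac{\E X^2}{(\E X)^2}\le1+O(h)+O\Big(h^{-2J}\sum_{u=1}^{2t}\Big(\frac{H^{2t}}{Q\rho^{2m}}\Big)^u\Big). \]
Now $Q\rho^{2m}\ge M^m$, while $h^{-2J-1}H^{2t}$ is $M$ raised to the power
\[ 8t(2J+1+4t^2+2t)\le24t\cdot32^t\le2^{10t}\le m. \]
So the last term is also $O(h)$, and Chebyshev's inequality finishes the proof.
\end{proof}

Apply the lemma to the rounded endpoints
\[ c_j=(\lceil Qa_j\rceil+1)/Q,\qquad c_{m+j}=(\lfloor Qb_j\rfloor-1)/Q, \]
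which are independent and uniform in $G$ when the endpoints are random. The numbers $h=N^{-24t}$ have a finite sum. So by the Borel--Cantelli lemma, for almost every $W$ and all large $N$ there is a $q\in\mathcal Q$ satisfying (\ref{small}). Let $Z'$ be the union of the arcs $[c_j,c_{m+j})$. Its length $v'$ is at least $v-4m/Q$.

Let $F(x)$ be the multiple of $\cos^{2M}\pi x$ with mean 1. It is a nonnegative trigonometric polynomial of degree $M$, so its Fourier coefficients have modulus at most 1. The normalizing factor $4^M/\binom{2M}{M}$ is at most $2M+1$, and hence $F(x)\le(2M+1)\exp(-M\|x\|^2)$. Give each $x\in G$ the mass
\[ \mu_0\{x\}=\frac1Q\prod_{i=1}^tF(q_ix)=\frac1Q\sum_{|n|\le M}f_n\,e((n\cdot q)x). \]
Here $f_0=1$ and $|f_n|\le1$, and the total mass is 1 because $q$ is free. For $y\in G$, summing geometric series gives
\[ \mu_0(Z'-y)=v'+\frac1Q\sum_{0<|n|\le M}f_n\,e(-(n\cdot q)y)\,\frac{S_n}{1-e(n\cdot q/Q)}, \]
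where $S_n$ is the sum in (\ref{small}). There are $O(M^t)$ terms, and by (\ref{far}) and (\ref{small}) each is $O(M^{-2t})$. Thus $\mu_0(Z'-y)\ge v-O(1/Q)$. The same holds for every $y$ on the circle, because rounding $y$ down to $G$ does not change the left side.

Now discard every $x$ for which some $\|q_ix\|$ exceeds $1/N$, and rescale to total mass 1. The discarded mass is at most $(2M+1)^t\exp(-N)=O(1/Q)$. By (\ref{etk}), only $O(QN^{-t})$ points remain. Finally, move each of them by less than $1/Q$ to the logarithm of an integer. This does no harm, since everything closer than $1/Q$ to $Z'$ lies in $Z$. We now have a strategy on $O(N^{15m-t})$ integers with loss $O(N^{-15m})$. Taking $N$ of order $k^{1/(15m-t)}$, and recalling (\ref{lossbound}), we arrive at our last theorem.

\begin{theorem}\label{loss}
Let $m\ge2$. The following hold for almost every $W$ with $m$ intervals.
\begin{itemize}
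\item[(a)] $L(k)\ge k^{-3/2-o(1)}$. If $m=2$, then $L(k)=k^{-3/2+o(1)}$.
\item[(b)] If $t$ is a positive integer with $2^{10t}\le m$, then for every $k$ the casino has a strategy on at most $k$ integers with loss at most $Ck^{-1-t/(15m)}$.
\end{itemize}
\end{theorem}

So for large $m$ the exponent of the loss exceeds 1 by at least a constant times $(\log m)/m$, while the exponent of the error exceeds 1 by exactly $1/m$. We have not tried for good constants, and ours separate the two only when $m\ge2^{160}$. We do not know the exponent of the loss for any $m\ge3$, or even whether it tends to 1 as $m$ grows.

\vspace{3mm}
\noindent \textbf{Acknowledgment.}
\; Several more of the tools used here are borrowed. The telescoping in (\ref{tele}) is the idea behind Hecke's intervals of bounded remainder, and repeated averaging along a rotation goes back to Haselgrove \cite{Ha}. The passage from Fourier decay to an $L^2$ inequality in Lemma \ref{spread} is modeled on Tomas's restriction theorem \cite{To}. The Fej\'er kernel argument is standard in discrepancy theory \cite{Mon}, and matching moments by the pigeonhole principle comes from the Prouhet--Tarry--Escott problem.

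\vspace{3mm}
\noindent \textbf{Summary.}
\; In the Multiplication Game, rounding the Benford distribution to $k$ numbers gives a strategy within $O(1/k)$ of optimal for both players. For almost every winning set made of $m$ intervals, we show that the smallest such error with $k$ real numbers is $k^{-1-1/m}$, up to a logarithmic factor. For suitable winning sets the bounds match up to a constant. Every game decided by finitely many leading digits has integer strategies that beat $1/k$ by a power of $k$, but no fixed power works for all of these games. When the casino wins on a prime first digit, the error is at least of order $k^{-3/2}$. If a strategy has to protect only the casino, the exponent for almost every winning set is unchanged when $m\le2$, but is strictly better when $m$ is sufficiently large.

\end{document}
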